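# One Data Set Is Enough: Leave-One-Out Influence Certifies Generalization in Every Exponential Family

Claude

*Autonomous unpublished manuscript*

## Abstract

Bombari showed that the leave-one-out (LOO) influence $\mathcal I$ bounds the Kullback–Leibler (KL) divergence $\mathcal D$ of a linear generative model, for isotropic Gaussian data in the thermodynamic limit. We prove that the influence *observed on a single data set* is a valid certificate for every log-convex family of densities. This includes all exponential families, and energy-based models with arbitrary fixed features. If the family contains the truth, then $\mathcal D\le(1+\varepsilon)\mathcal I+\varepsilon$ with probability tending to one, uniformly over all families and dimensions. No moment, boundedness, conditioning or stability assumption is made, and a version holds for misspecified models. Under a one-sided condition on the fitted models, the remainder improves to the optimal order $1/n$, independently of the number of parameters. The same argument covers ridge-regularized random-feature diffusion denoisers on non-Gaussian data. Counterexamples show that log-convexity cannot be dropped and that exponential confidence is impossible.

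**Contents.** 1 Introduction · 2 Influence Functions · 3 Bounds on $\mathcal D$ · 4 Link to the Order Parameters · 5 Conclusion

# Chapter 1. Introduction

> *The first principle is that you must not fool yourself.* – Richard Feynman

Train a model on an album of photographs, take one photograph out, and train again. If the second model finds the missing picture far less plausible than the first did, the first had memorized it. Now suppose that this hardly ever happens. May we conclude that the model has learned the distribution behind the album?

## 1.1 Generalization in Generative Models

Kadkhodaie, Guth, Simoncelli and Mallat (KGSM) [2] test generalization by training two models on disjoint data sets and comparing their outputs. Linear versions of this experiment are solved in [3, 4], and Maillard and Goldt [3] relate its overlap $q$ to a KL divergence.

Bombari [1] proposed replacing the second data set by the LOO influence, which is also the memorization score of van den Burg and Williams [5]. Her thesis proves $\mathcal D\le\mathcal I$, and a converse, from the Marchenko–Pastur law. It leaves open structured covariances, nonlinear models and finite samples. It also asks whether LOO stability can stand in for the stability that KGSM measure.

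## 1.2 Leave-One-Out in the Literature

**Asymptotic theory.** In a regular model of fixed dimension, $n\mathcal I$ converges to the Akaike–Takeuchi penalty [6]. High-dimensional analyses of LOO are available for regression under assumptions on the design and the loss; see [7] and its references.

**Stability.** LOO estimates concentrate when the loss has bounded moments and the algorithm is stable, uniformly or on average [8, 9, 10]. These hypotheses concern data sets that were never observed. Without them LOO can fail, even for empirical risk minimizers [11].

**Finite-sample likelihood theory.** Nonasymptotic Wilks theorems control the likelihood ratio through the dimension or complexity of the model [12, 13]. Universal inference [14] needs no regularity, but it splits the data, as KGSM do.

To our knowledge, no earlier LOO guarantee holds uniformly over all exponential families.

## 1.3 Contribution

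Comparing $\mathcal D$ and $\mathcal I$ in expectation is easy (Section 3.3), but it certifies nothing. Both expectations can be infinite, and the observed influence may be small on precisely the samples where the model is wrong. We therefore ask:

*Does the influence measured on the data set at hand bound the divergence of the model trained on it?*

1. **Theorem 3.1.1** answers yes for every log-convex family, without regularity assumptions.
2. **Theorem 3.2.1** gives a remainder of order $1/n$ under a one-sided condition. It also covers nonlinear denoisers.
3. **Propositions 3.4.1 and 3.4.2** show the limits. Without log-convexity the elementary bound of Section 2.3 is optimal, and with it the failure probability can still be of order $1/n$.

# Chapter 2. Influence Functions

> *Ab uno disce omnes.* – Virgil

## 2.1 Definitions and Setup

The sample $S=(x_1,\dots,x_n)$, $n\ge3$, is i.i.d. from a law $P$ with density $p^*$ on a standard Borel space. We write $Pf=\int f\,dP$, and $\|\cdot\|$ for the norm of $L^2(P)$. The Hellinger distance satisfies

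$$h^2(p,p')=\int(\sqrt p-\sqrt{p'})^2\le\min\{2,\mathrm{KL}(p\|p')\}.$$

The letter $C$ denotes absolute constants.

A family $\mathcal P$ of positive densities is **log-convex** if, for $p,p'\in\mathcal P$ and $0<s<1$, it contains

$$p_s=p^{1-s}p'^{\,s}/c_s,\qquad c_s=\int p^{1-s}p'^{\,s}.$$

Any convex set of normalizable energies gives such a family. Examples are Gaussian graphical models, Ising models, and energy-based models on random or kernel features. A penalty $R:\mathcal P\to[0,\infty)$ is convex if $R(p_s)\le(1-s)R(p)+sR(p')$.

For a sample $T$, let $\hat p_T$ maximize

$$\Phi_T(p)=\sum_{x\in T}\log p(x)-R(p).$$

We choose it measurably and independently of the order of $T$. Put $\hat p=\hat p_S$ and $\hat p_{-i}=\hat p_{S_{-i}}$, where $S_{-i}$ omits $x_i$. The **influence** and the **divergence** are

$$\Delta_i=\log\frac{\hat p(x_i)}{\hat p_{-i}(x_i)},\qquad \mathcal I=\frac1n\sum_i\Delta_i,\qquad \mathcal D=\mathrm{KL}(\hat p\,\|\,p^*).$$

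Unlike [1], we do not divide by the dimension $d$.

If one of the $n+1$ maximizers does not exist, we set $\mathcal I=\infty$, and upper bounds by $\mathcal I$ are read as true. Inside proofs, a missing maximizer is replaced by $p^*$.

We also need the **fit** $\mathcal F$ and the LOO log-ratios $\lambda_i$:

$$\mathcal F=\frac1n\sum_i\log\frac{\hat p(x_i)}{p^*(x_i)},\qquad \lambda_i=\log\frac{\hat p_{-i}(x_i)}{p^*(x_i)}.$$

With $\bar\lambda=\frac1n\sum_i\lambda_i$, these definitions give

$$\mathcal F=\mathcal I+\bar\lambda.\tag{2.1}$$

## 2.2 What Log-Convexity Provides

The first inequality below is the Pythagorean inequality for log-convex sets [15].

**Lemma 2.2.1.** *For every $p\in\mathcal P$,*

$$\Phi_T(\hat p_T)-\Phi_T(p)\ge|T|\,\mathrm{KL}(\hat p_T\|p).$$

*Consequently, for samples $T,T'$ and $u=\log(\hat p_T/\hat p_{T'})$,*

$$\sum_{x\in T}u(x)-\sum_{x\in T'}u(x)\ \ge\ (|T|+|T'|)\,h^2(\hat p_T,\hat p_{T'}).\tag{2.2}$$

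*In particular, $\Delta_i\ge n\,h^2(\hat p,\hat p_{-i})\ge0$. If $p^*\in\mathcal P$, then $\mathcal D\le\mathcal F+R(p^*)/n$.*

*Proof.* Interpolate from $\hat p_T$ to $p$. Optimality gives

$$\Phi_T(\hat p_T)\ge\Phi_T(p_s)\ge(1-s)\Phi_T(\hat p_T)+s\Phi_T(p)-|T|\log c_s.$$

Rearrange and divide by $s$. The Rényi divergence $-s^{-1}\log c_s$ increases to $\mathrm{KL}(\hat p_T\|p)$ as $s\downarrow0$. For (2.2), add the inequalities for $T$ and $T'$; the penalties cancel. ∎

## 2.3 Asymptotic Behaviour

The next bound uses the averaging of likelihood ratios familiar from [14].

**Proposition 2.3.1.** *For any learning algorithm, $\mathbb P(\mathcal F>\mathcal I+t)\le e^{-t}$.*

*Proof.* Since $x_i$ is independent of $\hat p_{-i}$, we have $\mathbb Ee^{\lambda_i}\le1$. Convexity gives $\mathbb Ee^{\bar\lambda}\le1$. Apply Markov's inequality and (2.1). ∎

This already extends the upper bound of [1] to spiked data. Take $P=\mathcal N(0,\Sigma)$ with any $\Sigma$. Let $\hat p=\mathcal N(0,\hat\Sigma)$ with $\hat\Sigma=\frac1n\sum x_jx_j^\top+\sigma^2I$, and let $\hat\Sigma_{-i}=(n\hat\Sigma-x_ix_i^\top)/(n-1)$. Repeat the proof with target $\mathcal N(0,\Sigma+\sigma^2I)$, averaging each log-ratio over $x_i+\sigma\xi$ with $\xi$ standard Gaussian.

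The fit then equals the excess KL divergence of [1]. Each influence changes by $\frac{\sigma^2}2\mathrm{Tr}(\hat\Sigma_{-i}^{-1}-\hat\Sigma^{-1})$, which is at most $\frac12$ by the Sherman–Morrison formula. After division by $d$, the remainder $t+\frac12$ vanishes.

However, a remainder of a few nats cannot show that two distributions are close. The work lies in removing it.

# Chapter 3. Bounds on $\mathcal D$

> *Est modus in rebus.* – Horace

## 3.1 Bounding the Divergence

We control the other direction of the KL divergence as well. For $0<\varepsilon\le1$, let $\phi_\varepsilon(r)=2\log r$ for $r\ge\varepsilon$, continued by its tangent line on $[0,\varepsilon]$. Define

$$\mathcal D'_\varepsilon=-P\,\phi_\varepsilon\big(\sqrt{\hat p/p^*}\big).$$

We have $2\log r\le\phi_\varepsilon(r)\le2(r-1)$ and $\phi_\varepsilon\ge-2/\varepsilon$. Hence

$$h^2(\hat p,p^*)\le\mathcal D'_\varepsilon\le2/\varepsilon,\qquad \mathcal D'_\varepsilon\uparrow\mathrm{KL}(p^*\|\hat p)\ \text{ as }\varepsilon\downarrow0.$$

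**Theorem 3.1.1 (Universal certificate).** *For every data density $p^*$, every log-convex family, every convex penalty and every $\varepsilon\in(0,1]$,*

$$\mathcal F+\mathcal D'_\varepsilon\ \le\ (1+\varepsilon)\,\mathcal I+\varepsilon\tag{3.1}$$

*with probability at least $1-C\varepsilon^{-3}(\log n)^{-1/13}$. If $p^*\in\mathcal P$, then on the same event*

$$\mathcal D+\mathcal D'_\varepsilon\ \le\ (1+\varepsilon)\,\mathcal I+\varepsilon+R(p^*)/n.$$

For unpenalized maximum likelihood, the KL ball

$$\{p\in\mathcal P:\ \mathrm{KL}(\hat p\|p)\le(1+\varepsilon)\mathcal I+\varepsilon\}$$

is therefore a confidence region whose coverage tends to one uniformly over all exponential families.

Under misspecification, $-\mathcal F$ is the amount by which the training loss exceeds that of the truth. Inequality (3.1) then says that a model can be far from the truth in Hellinger distance only by underfitting or by having large influence.

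### 3.1.1 The problem of holes

Write $r_T=\sqrt{\hat p_T/p^*}$ and $\ell_T=2\log r_T$. Because densities are normalized,

$$\|r_T\|\le1,\qquad\|r_T-r_{T'}\|\le h(\hat p_T,\hat p_{T'}).$$

For $K\ge1$, let $A$ be the permutation-invariant event

$$A=\Big\{\mathcal I\le K,\ \ \tfrac1n\textstyle\sum_i|\lambda_i|\le K\Big\}.$$

Lemma 2.2.1, exchangeability and $\ell_S(x_i)=\lambda_i+\Delta_i$ give

$$\mathbb E\big[\mathbf 1_A\|r_S-r_{S_{-i}}\|^2\big]\le K/n,\qquad \mathbb E\big[\mathbf 1_A|\ell_S(x_i)|\big]\le2K.\tag{3.2}$$

So on $A$, *removing* a point changes the model little. *Adding* one might still change it completely, because $\hat p_S$ may nearly vanish at the new point. We call $x$ a **hole** of $S$ if $\ell_S(x)<-\log n$. Outside $A$ we have no stability at all. The following proposition overcomes both obstacles.

**Proposition 3.1.2 (A LOO law of large numbers).** *For every $1$-Lipschitz $\phi:[0,\infty)\to\mathbb R$,*

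$$\mathbb E\Big[\mathbf 1_A\Big|\frac1n\sum_i\phi\big(r_{S_{-i}}(x_i)\big)-P\phi(r_S)\Big|\Big]\le C\Big(\frac K{\log n}\Big)^{1/12}.$$

*Proof.* We may take $\phi(0)=0$, so the left side is at most $2$. We may therefore assume $K\le\frac16\log n$, which implies $n\ge256$. Put $\gamma=\sqrt{K/\log n}$.

**Step 1: holes are rare on $A$.** Draw $n+1$ points $x_0,\dots,x_n$. Let $E_j$ be the event that the sample without $x_j$ lies in $A$ and has $x_j$ as a hole. These events have a common probability $\beta$. We count pairs of them, in the spirit of the jackknife+ argument [16]. Cauchy–Schwarz for $\sum_j\mathbf 1_{E_j}$ gives

$$\beta^2\le\frac1{n+1}+\mathbb P(E_0\cap E_1).$$

Let $T=(x_2,\dots,x_n)$. On $E_0\cap E_1$, both $T+x_0$ and $T+x_1$ lie in $A$, and $r_{T+x_1}(x_0)<n^{-1/2}$. There are two cases.

- If $r_T(x_0)\le2n^{-1/4}$, then $|\ell_T(x_0)|\ge\frac14\log n$. This is a LOO log-ratio of the sample $T+x_0\in A$. By exchangeability and the definition of $A$, this case has probability at most $4K/\log n$.
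- Otherwise $|r_T(x_0)-r_{T+x_1}(x_0)|\ge n^{-1/4}$. The point $x_0$ is independent of the sample $T+x_1\in A$. By Markov's inequality and (3.2), this case has probability at most $K/\sqrt n$.

Hence $\beta\le C\gamma$.

**Step 2: nearby samples in $A$ give nearby models.** Let $m=\lceil\gamma^{-1/3}\rceil<n$. Take independent samples $U,N,N'$ of sizes $n-m,m,m$. Put $S=U+N$ and $S'=U+N'$, and suppose that both lie in $A$.

If $N'$ contains no hole of $S$ and $N$ contains no hole of $S'$, then (2.2) gives

$$2n\,h^2(\hat p_S,\hat p_{S'})\le\sum_{x\in N}|\ell_S(x)|+\sum_{x\in N'}|\ell_{S'}(x)|+2m\log n.$$

The probability that both samples lie in $A$ and such a hole occurs is at most $2m\beta$. Using $h^2\le2$ and (3.2),

$$\mathbb E\big[\mathbf 1_A(S)\mathbf 1_A(S')\|r_S-r_{S'}\|^2\big]\le4m\beta+\frac{m(2K+\log n)}n\le Cm\gamma.\tag{3.3}$$

**Step 3: a surrogate that has not seen $N$.** Let $\pi=\mathbb P(S\in A\mid U)$. Conditionally on $U$ and on $S\in A$, regard $r_S$ as a random vector in $L^2(P)$. Let $\rho_U$ be its mean and $v\le1$ its total variance. If $\pi=0$, put $\rho_U=1$ and $v=0$.

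The left side of (3.3) equals $2\,\mathbb E[\pi^2v]$. Therefore

$$\mathbb E\big[\mathbf 1_A\|r_S-\rho_U\|^2\big]=\mathbb E[\pi v]\le\sqrt{\mathbb E[\pi^2v]}\le C\sqrt{m\gamma}.\tag{3.4}$$

**Step 4: the block acts as a test set.** Let $x_i\in N$. The function $f=r_{S_{-i}}-\rho_U$ is determined by $S_{-i}$. Cauchy–Schwarz in $x_i$, followed by Jensen's inequality, gives

$$\mathbb E[\mathbf 1_A|f(x_i)|]\le\mathbb E\Big[\sqrt{\mathbb P(A\mid S_{-i})}\,\|f\|\Big]\le\sqrt{\mathbb E[\mathbf 1_A\|f\|^2]}\le C(m\gamma)^{1/4},$$

where the last step uses (3.2) and (3.4). Also, (3.4) gives

$$\mathbb E[\mathbf 1_A|P\phi(r_S)-P\phi(\rho_U)|]\le C(m\gamma)^{1/4}.$$

Given $U$, the $m$ variables $\phi(\rho_U(x_i))$, $x_i\in N$, are i.i.d. with variance at most $\|\rho_U\|^2\le1$. Thus

$$\mathbb E\Big[\mathbf 1_A\Big|\frac1m\sum_{x_i\in N}\phi(r_{S_{-i}}(x_i))-P\phi(r_S)\Big|\Big]\le C(m\gamma)^{1/4}+m^{-1/2}\le C\gamma^{1/6}.$$

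The mean over $S$ is the average of the means over all blocks of size $m$. Exchangeability and the triangle inequality finish the proof. ∎

### 3.1.2 Proof of Theorem 3.1.1

We may assume $s:=\log\log n\ge1$. Put $\lambda^+=\frac1n\sum_i\max(\lambda_i,0)$. As in Proposition 2.3.1, $\mathbb Ee^{\lambda^+}\le2$. So $\lambda^+\le s$ outside an event of probability at most $2/\log n$.

Suppose that $\lambda^+\le s$ and that (3.1) fails. By (2.1),

$$\bar\lambda+\mathcal D'_\varepsilon>\varepsilon(\mathcal I+1).$$

It follows that $\mathcal I\le(s+2/\varepsilon)/\varepsilon$ and that

$$\tfrac1n\textstyle\sum_i|\lambda_i|=2\lambda^+-\bar\lambda\le2s+2/\varepsilon.$$

Hence $A$ holds with $K=4s/\varepsilon^2$. Moreover,

$$\frac1n\sum_i\phi_\varepsilon(r_{S_{-i}}(x_i))-P\phi_\varepsilon(r_S)\ge\bar\lambda+\mathcal D'_\varepsilon>\varepsilon.$$

The function $\phi_\varepsilon$ is $(2/\varepsilon)$-Lipschitz. By Proposition 3.1.2 and Markov's inequality, this event has probability at most

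$$C\varepsilon^{-2}(K/\log n)^{1/12}\le C\varepsilon^{-3}(\log n)^{-1/13}.$$

The second assertion follows from Lemma 2.2.1. ∎

## 3.2 The Optimal Remainder

The slow rate above comes from allowing arbitrarily deep holes. A one-sided condition gives the rate $1/n$. We state the result in a form that also covers denoisers.

Let $\Theta\subset\mathbb R^k$ be convex, and open or closed, with $k$ arbitrary. Fix $\theta_\infty\in\Theta$ and a metric $\mathsf d$ on $\Theta$. Let $\ell_\theta(x)$ be a per-sample objective with $\ell_{\theta_\infty}=0$, such that $\ell_\theta(x)$ and $P\ell_\theta$ are finite and continuous in $\theta$. Assume that there are $a>0$ and jointly measurable functions $g_\theta$, with $g_{\theta_\infty}=0$, such that for all $\theta,\theta'$:

- **(C1)** $\ \ell_{(\theta+\theta')/2}\ge\frac12(\ell_\theta+\ell_{\theta'})+\frac12\mathsf d^2(\theta,\theta')$;
- **(C2)** $\ \ell_\theta\le g_\theta$, $\ Pg_\theta\le0$, and $\|g_\theta-g_{\theta'}\|^2\le a\,\mathsf d^2(\theta,\theta')$.

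Let $\theta_T$ maximize $\sum_{x\in T}\ell_\theta(x)$, and let $Z_T\ge0$ be the maximum. Write $\ell_T,g_T$ for the functions at $\theta_T$. In this section

$$\lambda_i=\ell_{S_{-i}}(x_i),\qquad\Delta_i=\ell_S(x_i)-\lambda_i,\qquad\mathcal F=Z_S/n,$$

so (2.1) still holds. For $\kappa\ge1$, let $\mathcal E_\kappa$ be the event that the $n+1$ fitted parameters $\theta_S,\theta_{S_{-i}}$ exist and satisfy

$$-P\ell_\theta\le\kappa\,\mathsf d^2(\theta,\theta_\infty).$$

**Theorem 3.2.1.** *For all $\varepsilon,\delta\in(0,1]$,*

$$\mathbb P\Big(\mathcal E_\kappa\ \text{ and }\ \mathcal F>(1+\varepsilon)\mathcal I+\frac{Ca\kappa}{\varepsilon\delta n}\Big)\le\delta.$$

*Proof.* Put $W=\sum_i\lambda_i=Z_S-n\mathcal I$. The main task is to show that, for $z\ge a$ and $t>0$,

$$\mathbb P(\mathcal E_\kappa,\ Z_S\le z,\ W\ge t)\le Ca\kappa z/t^2.\tag{3.5}$$

By (C1), $Z_T-\sum_{x\in T}\ell_\theta(x)\ge|T|\,\mathsf d^2(\theta_T,\theta)$ for every $\theta$. If $T=U+x$ has size $m$ and $\Delta=\ell_T(x)-\ell_U(x)$, this gives

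$$m\,\mathsf d^2(\theta_T,\theta_\infty)\le Z_T,\qquad m\,\mathsf d^2(\theta_T,\theta_U)\le\Delta,\qquad \ell_U(x)\le Z_T-Z_U\le\ell_T(x).\tag{3.6}$$

**Step 1: localization.** On the event in (3.5), we have $0\le\Delta_i\le n\mathcal I\le z$. By (3.6), all the fitted parameters satisfy $\mathsf d^2(\theta,\theta_\infty)\le4z/n$. They therefore lie in the convex set where

$$-P\ell_\theta\le\rho:=4\kappa z/n.$$

Replacing $\Theta$ by this set changes none of the fits on that event. Exhausting it by compact convex sets containing $\theta_\infty$, we may also assume it is compact. Maximizers then exist for every sample, are unique by (C1), and satisfy (3.6).

Integrating (C1) with $\theta'=\theta_\infty$ shows that $\mathsf d^2(\theta,\theta_\infty)\le-P\ell_\theta$. With $e_\theta=g_\theta-\ell_\theta\ge0$, every remaining $\theta$ thus satisfies

$$Pe_\theta\le\rho,\qquad -Pg_\theta\le\rho,\qquad\|g_\theta\|^2\le a\rho.\tag{3.7}$$

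**Step 2: two inequalities that bound each other.** Let $T=U+x$ be i.i.d. of size $m=n-1$. For any sample $V$, put $\chi_V=z/\max(z,Z_V)$. Define

$$X=\frac mz\,\mathbb E[\chi_T\Delta],\qquad \Pi=m\,\mathbb E(\chi_T-\chi_U)^2\le m.$$

The negative part of $\ell_T(x)$ is integrable, because $\ell_T(x)\ge\ell_U(x)$. Exchangeability therefore gives

$$m\,\mathbb E[\chi_T\ell_T(x)]=\mathbb E[\chi_TZ_T]\le z.$$

Since $x$ is independent of $U$, (3.7) gives

$$-\mathbb E[\chi_T\ell_U(x)]\le\mathbb E\big[e_U(x)-\chi_Ug_U(x)+(\chi_U-\chi_T)g_U(x)\big]\le2\rho+\sqrt{a\rho\Pi/m}.$$

As $m\rho\le4\kappa z$ and $a\le z$, we obtain

$$X\le9\kappa+2\sqrt{\kappa\Pi}.$$

In the other direction, (3.6) implies

$$|\chi_T-\chi_U|\le\frac{\chi_T}z|Z_T-Z_U|\le\frac{|g_U(x)|+e_U(x)+\chi_T\Delta}z.$$

The left side is also at most $1$. Using $\min(1,b+c)^2\le2b^2+2c$ for $b,c\ge0$,

$$\Pi\le\frac{2ma\rho}{z^2}+\frac{2m\rho}z+2X\le16\kappa+2X.$$

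Together, these inequalities give $\Pi\le84\kappa$ and $X\le28\kappa$.

**Step 3: a centred majorant of $W$.** Put

$$G_V=\chi_V^2\,(g_V-Pg_V),\qquad M=\sum_iG_{S_{-i}}(x_i).$$

Suppose that $Z_S\le z$. If $\chi_{S_{-i}}<1$, then $\lambda_i\le Z_S-Z_{S_{-i}}<0$. In every case, therefore,

$$\lambda_i\le\chi_{S_{-i}}^2\lambda_i\le G_{S_{-i}}(x_i),$$

and so $W\le M$.

We bound $\mathbb EM^2$ by the classical swapping argument [8]. Each $G_V$ is centred, so every off-diagonal term equals

$$\mathbb E[G_{U+y}(x)G_{U+x}(y)]=\mathbb E\big[(G_{U+y}-G_U)(x)\,(G_{U+x}-G_U)(y)\big]\le\mathbb E\|G_T-G_U\|^2.$$

By (C2) and (3.6), $\chi_V\|g_V\|^2\le az/|V|$. In particular, $\|G_T\|^2\le az/m$.

Now let $V$ be whichever of $T,U$ has the larger $\chi$. Then

$$\|G_T-G_U\|\le\min(\chi_T,\chi_U)^2\|g_T-g_U\|+2|\chi_T-\chi_U|\,\chi_V\|g_V\|.$$

It follows that

$$\mathbb E\|G_T-G_U\|^2\le\frac{2azX}{m^2}+\frac{8az\Pi}{m(m-1)}.$$

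Summing the $n$ diagonal and $n(n-1)$ off-diagonal terms gives $\mathbb EM^2\le Ca\kappa z$. Chebyshev's inequality proves (3.5).

**Step 4: summing over scales.** Let $u\ge a$ and $z_j=2^ju/\varepsilon$ for $j\ge0$. If $Z_S>(1+\varepsilon)n\mathcal I+u$, then $W>(\varepsilon Z_S+u)/2$. For the least $j$ with $Z_S\le z_j$, this gives $W\ge\varepsilon z_j/4$. By (3.5), the total probability within $\mathcal E_\kappa$ is at most

$$\sum_j\frac{Ca\kappa}{\varepsilon^2z_j}\le\frac{Ca\kappa}{\varepsilon u}.$$

Take $u$ to be a large constant times $a\kappa/(\varepsilon\delta)$. ∎

### 3.2.1 Energy-based models

**Corollary 3.2.2.** *Let $p_\theta$ be a minimal exponential family, with $\Theta$ as above and inside the interior of the natural parameter space. Suppose that $p^*=p_{\theta_\infty}$, and let $\hat p$ be the maximum likelihood estimator over $\Theta$. Fix $B\ge0$. With probability at least $1-\delta$, if the $n+1$ fitted densities are all at least $e^{-B}p^*$, then*

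$$\mathcal D\le(1+\varepsilon)\mathcal I+\frac{C(B+1)}{\varepsilon\delta n}.$$

*Proof.* Put $r=\sqrt{p_\theta/p^*}$. Take $\ell_\theta=2\log r$, $g_\theta=2(r-1)$, $\mathsf d=h$ and $a=4$. Condition (C1) holds because $-\log(1-h^2/2)\ge h^2/2$, and (C2) is immediate.

If $r\ge e^{-B/2}$, then

$$r-1-\log r\le(r-1)\log r\le(1+B/2)(r-1)^2.$$

Hence

$$\mathrm{KL}(p^*\|p_\theta)=h^2+2P(r-1-\log r)\le(B+3)h^2.$$

Apply Theorem 3.2.1 with $\kappa=B+3$, and use $\mathcal D\le\mathcal F$. ∎

No upper bound on the density ratio is needed, and even a floor $e^{-o(n)}$ leaves a vanishing remainder.

For centred Gaussian graphical models, the floor can be replaced by the condition that the fitted models satisfy $h^2(p_\theta,p^*)\le1$. After simultaneous diagonalization, this condition keeps the variance ratios $\nu_j$ in a fixed compact subset of $(0,\infty)$. Both KL and $h^2$ are then comparable to $\sum_j(\nu_j-1)^2$. So $\kappa$ is an absolute constant, for every graph and every covariance.

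### 3.2.2 Random-feature diffusion models

Consider denoisers $f_\theta(y,t)=\Psi(y,t)\theta$, where $\Psi$ is any nonlinear feature map. Train with ridge strength $\tau>0$ and per-sample loss

$$Q(\theta;x)=\mathbb E_{t,\xi}\,|x-f_\theta(x+\sigma_t\xi,t)|^2+\tau|\theta|^2.$$

Assume that $PQ$ is finite, and let $\theta_\infty$ minimize it. As for the excess divergence of [1, 3], the reference is the regularized model trained on infinite data. Assume also that the following are finite:

$$v=\|\mathrm{Cov}_P\nabla Q(\theta_\infty;x)\|_{\rm op},\qquad w=\|\mathbb E_{x,t,\xi}\Psi^\top\Psi\|_{\rm op}.$$

**Corollary 3.2.3.** *Let $\mathcal I=\frac1n\sum_i[Q(\theta_{S_{-i}};x_i)-Q(\theta_S;x_i)]$. For any such data distribution and any number of features, with probability at least $1-\delta$,*

$$\frac1n\sum_i\mathbb E_{t,\xi}\big|(f_{\theta_S}-f_{\theta_\infty})(x_i+\sigma_t\xi,t)\big|^2+\tau|\theta_S-\theta_\infty|^2\ \le\ (1+\varepsilon)\mathcal I+\frac{Cv(w+\tau)}{\tau^2\varepsilon\delta n}.$$

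*On fresh data, the mean squared distance between the two denoisers is at most $w/\tau$ times this bound.*

*Proof.* Take $\ell_\theta=Q(\theta_\infty;\cdot)-Q(\theta;\cdot)$, and let $g_\theta$ be its linear part at $\theta_\infty$. Put $\mathsf d^2=\frac\tau2|\theta-\theta'|^2$. Then (C1) and (C2) hold with $a=2v/\tau$, and $\mathcal E_\kappa$ always holds with $\kappa=2(1+w/\tau)$. Since $Q$ is quadratic, the left side equals $\mathcal F$. The last claim follows from the definition of $w$. ∎

## 3.3 Sandwiching the Bounds

A form of the classical optimism identity [17] shows that the certificate is not wasteful.

**Proposition 3.3.1.** *Consider a full regular exponential family containing $p^*$, with $R=0$. Suppose that the maximum likelihood estimator exists almost surely at sizes $n-1$ and $n$. If $S'$ is an independent sample of size $n-1$, then*

$$\mathbb E\,\mathcal I=\mathbb E\,\mathcal D+\mathbb E\,\mathrm{KL}(p^*\|\hat p_{S'})=\mathbb E\,\mathrm{KL}(\hat p_S\|\hat p_{S'}).$$

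*Proof.* Moment matching gives $\mathrm{KL}(\hat p_S\|p)=\frac1n\sum_i\log(\hat p_S/p)(x_i)$ for all $p\in\mathcal P$. Thus

$$\mathcal I=\mathcal D-\bar\lambda,\qquad \mathrm{KL}(\hat p_S\|\hat p_{S'})=\mathcal D-\tfrac1n\textstyle\sum_i\ell_{S'}(x_i).$$

Both subtracted terms have integrable positive part and mean $-\mathbb E\,\mathrm{KL}(p^*\|\hat p_{S'})$. ∎

The mean of $\mathcal I$ is therefore the sum of the two divergences bounded in Theorem 3.1.1, up to the truncation and one sample point.

In a regular model with $k$ parameters, $n\mathcal I\to k$, while $2n\mathcal D$ converges in law to $\chi^2_k$. A remainder of order $1/n$ is thus unavoidable for small $\delta$.

## 3.4 Where the Certificate Fails

The first example adapts the parity idea behind negative results for cross-validation, such as those of [11].

**Proposition 3.4.1 (Log-convexity cannot be dropped).** *Fix $n$, a rational $\vartheta\in(0,1)$ and $\eta>0$. There is a family on a finite set, containing $p^*$ and closed under mixtures, for which maximum likelihood satisfies*

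$$\mathbb P\big(\mathcal I\le3\eta,\ \ \min(\mathcal D,\mathcal F)\ge\log(1/\vartheta)-\eta\big)\ge\vartheta-\eta.$$

*Proof.* Choose $b$ and $H\subset\mathbb Z_b$ with $|H|=\vartheta b$. Let $p^*$ be uniform on $\mathbb Z_b\times\{1,\dots,L\}$. Write $c(x)$ for the first coordinate, and $c(T)=\sum_{x\in T}c(x)$.

For each set $T$ of $k\in\{n-1,n\}$ points, define $p_T$ by

$$\vartheta\,\frac{p_T(x)}{p^*(x)}=\begin{cases}1+\eta(1+1/k),&x\in T,\\ \omega_T,&x\notin T,\ c(T)+c(x)\in H,\\ 0,&\text{otherwise.}\end{cases}$$

The normalizing constants satisfy $\omega_T\le1$, and they tend to $1$ uniformly as $L\to\infty$. The family consists of all mixtures of $p^*$ and the $p_T$.

Consider the affine functional $p\mapsto\sum_{x\in T}(\vartheta p(x)/p^*(x)-1)$. It equals $\eta(k+1)$ at $p_T$ and is negative at $p^*$. At any other $p_{T'}$, it is at most

$$\eta\,|T\cap T'|\,(1+1/|T'|)<\eta(k+1).$$

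Since $p_T$ is constant on $T$, the AM–GM inequality shows that $p_T$ is the unique maximum likelihood estimator on $T$.

Suppose that the $x_i$ are distinct and $c(S)\in H$. This event has probability tending to $\vartheta$ as $L\to\infty$. On it, $\Delta_i\le2\eta-\log\omega_{S_{-i}}$ and $\mathcal F\ge\log(1/\vartheta)$. The support of $p_S$ has $p^*$-mass at most $\vartheta+n/(bL)$, so $\mathcal D\ge-\log(\vartheta+n/(bL))$. Take $L$ large. ∎

With $t=\log(1/\vartheta)$, this matches Proposition 2.3.1 at every sample size.

**Proposition 3.4.2 (Exponential confidence is impossible).** *For every $n\ge4$, there is a family as in Corollary 3.2.2, with all densities at least $p^*/2$, such that*

$$\mathbb P(\mathcal I=0,\ \mathcal D\ge1/200)\ge\frac1{12n}.$$

*Proof.* Let $p^*$ be uniform on $L=2^j-1$ points, where $4n\le L\le8n$. Let $V$ be the set of observed values. Counting collisions gives $\mathbb E(n-|V|)\le n/8$, so $|V|\ge n/2$ with probability at least $3/4$.

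The $L+1$ cosets of the Hamming code partition the subsets of $\{1,\dots,L\}$. Distinct members of a coset differ in at least three points. Some coset $\mathcal C$ satisfies

$$\mathbb P(V\in\mathcal C,\ |V|\ge n/2)\ge\frac1{12n}.$$

Take $p_\theta(x)\propto2^{\theta_x}$, where $\theta$ ranges over the convex hull of $0$ and the indicators of the members of $\mathcal C$, modulo constants.

Work on the event above, and let $T$ be $S$ or any $S_{-i}$. For another vertex $\mathbf 1_{V'}$, including $V'=\emptyset$, put $s=|V\setminus V'|$ and $t=|V'\setminus V|$. Let $\mu=|T|/(L+|V|)\le\frac14$. The derivative of the log-likelihood at $\mathbf 1_V$ towards $\mathbf 1_{V'}$, divided by $\log2$, is at most

$$-\max(s-1,0)+2\mu s-\mu t.$$

This is nonpositive if $s=0$ or $s\ge2$. If $s=1$, the code forces $t\ge2$, and it is again nonpositive. By concavity, all $n+1$ fits equal $\mathbf 1_V$, so $\mathcal I=0$.

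Finally, $\alpha=|V|/L$ lies in $[\frac1{16},\frac14]$. The total variation distance from $\hat p$ to $p^*$ is $\alpha(1-\alpha)/(1+\alpha)\ge15/272$. Pinsker's inequality gives $\mathcal D\ge1/200$. ∎

Corollary 3.2.2 bounds the same probability by $C/n$, so this order is exact.

# Chapter 4. Link to the Order Parameters

> *Ex pede Herculem.* – Latin proverb

Proposition 3.3.1 identifies the mean influence with the mean KL divergence between two models trained on disjoint data. Theorem 3.1.1 gives a statement about individual runs.

**Corollary 4.1.** *Let $\mathcal P$ be log-convex, with $p^*\in\mathcal P$ and $R=0$. Let $\hat p^{(0)},\hat p^{(1)}$ be trained on independent samples of size $n$, with influences $\mathcal I^{(0)},\mathcal I^{(1)}$. With probability at least $1-C\varepsilon^{-3}(\log n)^{-1/13}$,*

$$h^2(\hat p^{(0)},\hat p^{(1)})\le(1+\varepsilon)(\mathcal I^{(0)}+\mathcal I^{(1)})+2\varepsilon.$$

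*Proof.* For each model, $2h^2(\hat p,p^*)\le\mathcal D+\mathcal D'_\varepsilon$. Apply Theorem 3.1.1 twice and use the triangle inequality. ∎

Thus two models that pass the LOO test separately also agree with each other.

Densities with a common reference measure can be sampled from one shared seed so that any two outputs differ with probability at most twice their total variation distance [18]. That distance is at most $h$. For this sampler on $\mathbb R^d$, the expected absolute cosine similarity therefore satisfies

$$q\ge1-2h(\hat p^{(0)},\hat p^{(1)}).$$

We make no corresponding claim for the probability-flow sampler.

# Chapter 5. Conclusion

The bound found in [1] through a Marchenko–Pastur computation reflects a general principle. In a log-convex family containing the truth, the influence observed on one data set bounds the divergence of the model trained on it, whatever the dimension.

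### On the choice of framework

Log-convexity turns small influence into stability of the whole density. Normalization places the square roots of all densities in one Hilbert ball, which removes the need for moment assumptions. Proposition 3.4.1 shows that an extension to general deep networks must use more than likelihood maximization.

### On the validity of $\mathcal I$ as a proxy

The bounds on $\mathcal D$ require the truth to lie in the family. Otherwise an underfitting term appears, which influence does not measure. Our converse holds only in expectation. The theorems also concern exact LOO fits. These are available in closed form for ridge denoisers, but in general they require refitting.

### Future directions

The logarithmic rate in Theorem 3.1.1 establishes uniformity and is too slow for numerical use. We do not know whether a remainder of order $1/n$ holds without the event $\mathcal E_\kappa$. It would also be useful to learn whether removing a few points at a time improves the confidence level.
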